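# Limits of promotion/demotion learning of phonotactics within Optimality Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Magri (2011) argues that an online learner which promotes and demotes constraints acquires segmental phonotactics correctly when each feature interacts with at most one other. This paper shows that, as a condition on the graph of feature interactions, this assumption cannot be weakened. Every other graph carries a typology on which no error-driven promotion/demotion learner is both convergent and correct, whatever its memory, step sizes and choice of losers. If the graph has a cycle, there is a typology on which correctness alone is impossible. Finally, on suitable typologies with $N$ features, every such learner with a given polynomial error bound fails on uniform samples from some language of polynomial size: with probability tending to 1, it ends up accepting $2^{N-o(N)}$ of the $2^N$ forms.

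**Keywords:** Language Acquisition; Phonotactics; Optimality Theory; Online algorithms; Lower bounds.

## Description of the problem

Suppose that a child is learning one of the two toy vowel inventories in (1). In (1a), a vowel may be back only if it is round. In (1b), it may be back only if it is low.

(1) a. {e, o, ɒ}  b. {e, ɑ, ɒ}

The low, round, back vowel [ɒ] does not tell the two inventories apart. A child who has heard only [ɒ] must nonetheless attribute its backness to something in order to accept it. She may guess wrong. Can later errors repair the guess? I show that they cannot, if her only resource is to promote the constraints that favor the adult form and demote those that disfavor it.

I work in Optimality Theory (OT; Prince & Smolensky, 2004), within the framework for segmental phonotactics of Magri (2011). There are $N$ binary features. I take them to be defined on every form, and I take all $2^N$ forms to be candidates for every input. A form is identified with the set of its marked features. Thus $ac$ is marked for $a$ and $c$ only, and $\varnothing$ is fully unmarked.

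Each feature $i$ has a faithfulness constraint $F_i$, violated when input and candidate differ on $i$. It also has a markedness constraint $M_i$, violated by candidates that contain $i$. A pair of features may carry one *binary markedness constraint* (BMC) from the list (2). These are the BMCs that Magri admits as phonologically plausible and that depend on both features.

(2)

| BMC | Name | Violated by forms containing |
|---|---|---|
| $*ij$ | doubly marked | both $i$ and $j$ |
| $i\to j$ | implicational | $i$ but not $j$ |
| $\mathrm{Agree}(i,j)$ | agreement | exactly one of $i,j$ |
| $\mathrm{OCP}(i,j)$ | OCP | both or neither of $i,j$ |

The *interaction graph* has the features as vertices and an edge for each BMC. A *ranking* $\gg$ is a total order on the constraints. For a given input, one candidate *beats* another if it is preferred by the highest constraint that distinguishes them. The *output* is the candidate that beats all others. A form is *licit* if it is its own output. The ranking *generates* the language of its licit forms, which I also call *words*. The *typology* consists of the languages generated by all rankings.

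The learner treats each datum $x$ as both input and winner, and compares it with a loser $y\neq x$. The *Elementary Ranking Condition* (ERC) of $(x,y)$ records the winner-preferring constraints (WPCs) and the loser-preferring constraints (LPCs). The constraint $F_i$ is a WPC when $x$ and $y$ differ on $i$, and is never an LPC.

The learner's hypothesis is a real vector $\theta$ of ranking values. Its *refinements* are the rankings obtained by sorting the constraints by decreasing value and breaking ties in any way. The vector *satisfies* an ERC if every LPC has a value strictly below that of some WPC. It *accepts* $x$ if it satisfies the ERCs of all pairs $(x,y)$. Equivalently, $x$ is licit under every refinement. A datum that is not accepted is an *error*.

An *OT online model* is any procedure that changes $\theta$ only on errors, and only as in (3).

(3) Choose a loser whose ERC is not satisfied. Then:

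a. lower each LPC by some nonnegative amount;
b. raise each WPC by some nonnegative amount.

This is Magri's general scheme with all details left open. The amounts may differ from one constraint to another. The initial vector is arbitrary. Losers and amounts may depend on the typology, on all past data and on coin tosses, with no limit on computation.

A model is *convergent* if it makes finitely many errors on every infinite sequence of words from any one language of the typology. Call such a sequence *complete* if each word of the language occurs infinitely often. A model is *correct* if, on every complete sequence, from some time on all refinements of $\theta$ generate exactly the target language. For randomized models, both properties are required with probability 1.

Convergence is well understood. It holds for Constraint Demotion (Tesar & Smolensky, 1998) and for rules with suitably small promotion (Magri, 2011, 2012), although it fails for the rule of Boersma (1997), as Pater (2008) showed. Correctness is less well understood. Magri (2011) sketches a proof for his cautious rule under assumption (4).

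(4) Every vertex of the interaction graph has degree at most 1.

He regards (4) as too restrictive, and refers for extensions to a manuscript that I have not seen. Later work treats languages for which the relative order of the faithfulness constraints is irrelevant, the tuning of promotion, and the choice of losers (Magri, 2013b, 2014; Magri & Kager, 2015).

On the negative side, the risk of ranking the wrong faithfulness constraint high is familiar from Hayes (2004) and Prince and Tesar (2004). Tessier (2009) argues that Boersma's learner can be led into superset grammars. These discussions concern particular algorithms. Magri (2013a) shows that restrictive learning is NP-hard over arbitrary constraint sets, which leaves open what can be done on any fixed typology. The lower bounds below are unconditional and cover every model of the form (3). I know of no earlier result with that scope.

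The obstacle is not a lack of information. List the languages of a typology by nondecreasing size, and at each error jump to a ranking for the next one. This version of learning by enumeration (Gold, 1967) never passes the target, and on complete data it cannot stop short of it. It is therefore convergent and correct, but its jumps need not obey (3).

## Convergence and correctness

The *cautious model* starts with the faithfulness constraints at 0 and the markedness constraints at a common value $K\ge 8$. On each error it updates as in (5). Clause (5a) follows the idea of Magri and Kager (2015), and (5b–c) are the rule of Magri (2011).

(5)

a. Among the losers with an unsatisfied ERC, choose one that differs from the winner in the fewest features.
b. Lower by 1 each LPC that is at least as high as all WPCs.
c. Raise each of the $w$ WPCs by $1/w$.

**Theorem 1** *Let $G$ be a graph.*

*a. If $G$ satisfies (4), the cautious model is convergent and correct on every typology with interaction graph $G$.*

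*b. Otherwise, there is a typology with interaction graph $G$ on which no OT online model is both convergent and correct. Indeed, for every convergent model and every $\varepsilon>0$, there is a complete sequence for a three-word language on which the final vector accepts an illicit form with probability at least $1/2-\varepsilon$.* ■

On every graph, then, either the cautious model succeeds on all typologies or no OT online model does. Part (a) is essentially Magri's theorem, with the choice of losers made explicit. As his argument is a sketch, I give a proof in the Appendix. Part (b) rests on two facts. The first says that certain re-rankings cannot be undone.

**Fact 1** *Suppose that there is no OCP constraint and that every nonempty datum contains the feature $c$. Let $C$ be a faithfulness constraint, or a markedness constraint that no datum violates. Once $\theta(C)>\theta(M_c)$ holds, it holds forever.* ■

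*Proof.* The constraint $C$ is never an LPC, so its value never decreases. The constraint $M_c$ can be a WPC only if the winner lacks $c$, that is, only if the winner is $\varnothing$. But $\varnothing$ violates no markedness constraint, so it is never an error. Hence the value of $M_c$ never increases. □

The second fact says that a learner can be forced into such a re-ranking. Suppose that $i\to c$ is a constraint. Call $\theta$ *committed to* $i$ if (6) holds.

(6) Either $\theta(F_c)>\theta(M_c)$, or both $\theta(F_i)>\theta(M_c)$ and $\theta(i\to c)>\theta(M_c)$.

Consider a winner that contains $i$ and $c$, and a loser that lacks $c$. Then $F_c$ is a WPC. So is $i\to c$ if the loser contains $i$, and so is $F_i$ if it does not. This gives (7).

(7) If $\theta$ is committed to $i$ and the winner contains $i$ and $c$, then $M_c$ lies strictly below some WPC whenever it is an LPC.

**Fact 2** *Suppose that all BMCs are doubly marked or implicational. Let $x$ contain $c$, and let $A$ be the set of features $i\in x$ for which $i\to c$ is a constraint. Suppose that $A\neq\varnothing$ and that there is no constraint $j\to i$ with $i\in A$. If $\theta$ accepts $x$, then $\theta$ is committed to some $i\in A$.* ■

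*Proof.* Obtain $y$ from $x$ by removing $c$ and every $i\in A$ with $\theta(F_i)\le\theta(M_c)$. As $M_c$ is an LPC for $(x,y)$, some WPC lies strictly above it. If that WPC is a faithfulness constraint, it must be $F_c$, and (6) holds for every $i\in A$.

Otherwise it is a markedness constraint violated by $y$ and not by $x$. Since $y\subset x$, it is an implication from a retained feature to a removed one. By hypothesis it must be $i\to c$ with $i\in A\cap y$. As $i$ was retained, $\theta(F_i)>\theta(M_c)$, so (6) holds for $i$. □

I now prove Theorem 1b. Since (4) fails, some feature $c$ has two neighbors $a$ and $b$. Put $a\to c$ and $b\to c$ on these two edges, and a doubly marked constraint on every other edge. Consider the languages (8). They are the inventories (1) when $a,b,c$ stand for round, low and back.

(8) $L_a=\{\varnothing,\ ac,\ abc\},\qquad L_b=\{\varnothing,\ bc,\ abc\}$.

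The ranking (9) generates $L_a$. Here and below, the order within a stratum is arbitrary.

(9) $\{a\to c,\ b\to c\}\cup\{M_i: i\ne a,b,c\}\ \gg\ F_a\ \gg\ M_c\ \gg\ F_b\ \gg\ \text{the rest}$.

In fact, the top stratum leaves the candidates $\varnothing,c,ac,bc,abc$. If the input lacks $a$, then $F_a$ and $M_c$ select $\varnothing$. If it contains $a$, then $F_a$ leaves $ac$ and $abc$, and $F_b$ decides between them. Exchanging $a$ and $b$ gives a ranking for $L_b$.

Feed copies of $abc$ to a convergent model. For some $T$, one of the first $T$ copies is accepted with probability at least $1-2\varepsilon$. In that event, Facts 1 and 2 show that the vector after $T$ copies is committed to $a$ or to $b$. One of these two commitments thus has probability at least $1/2-\varepsilon$. Say it is the commitment to $b$, as the other case is symmetric.

Continue by cycling through the words of $L_a$. The whole sequence is complete for $L_a$. By convergence, the model reaches a final vector that accepts all of $L_a$. By Fact 1, a commitment to $b$ is still in force.

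Such a vector accepts $bc$. This form violates only $M_b$ and $M_c$. The constraint $M_c$ is covered by (7). As for $M_b$, the only WPC for the pair $(abc,ac)$ is $F_b$, so $\theta(F_b)>\theta(M_b)$. And $F_b$ is a WPC whenever $M_b$ is an LPC. Since $bc\notin L_a$, Theorem 1b follows. □

## Correctness without convergence

The preceding argument forces the model to accept $abc$ before it has seen a whole language. One might respond by giving up convergence on incomplete data. A model could then store its data and refuse to re-rank until they amount to a language of the typology. The next theorem shows that this does not help once the interaction graph has a cycle. In particular, three features suffice.

**Theorem 2** *If $G$ contains a cycle, there is a typology with interaction graph $G$ on which no OT online model is correct. For every model that is correct on a certain two-word language and every $\varepsilon>0$, there is a complete sequence for a three-word language on which the model fails with probability at least $1/2-\varepsilon$.* ■

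The proof uses two familiar properties of typologies with identity faithfulness constraints.

**Fact 3** *Under any ranking:*

*a. every output is licit;*

*b. the highest constraint that distinguishes two licit forms is a faithfulness constraint.* ■

*Proof.* As features are binary, the set of constraints that distinguish two candidates $y$ and $z$ does not depend on the input. The candidate $z$ beats $y$ for the input $y$ exactly when the highest of these is a markedness constraint that prefers $z$. In that case $z$ beats $y$ for every input. So an illicit $y$ is never an output, which is (a). And if the highest constraint that distinguishes two forms is a markedness constraint, the form it disprefers is illicit, which is (b). □

Take a shortest cycle in $G$, so that it has no chords. Let $c$ be a vertex on it, with neighbors $a$ and $b$ on the cycle. Put $a\to c$ and $b\to c$ on these two edges. Put agreement constraints on the other edges of the cycle, and doubly marked constraints on all remaining edges of $G$.

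Removing $c$ from the cycle leaves a path from $a$ to $b$. Cut it into two nonempty subpaths $A\ni a$ and $B\ni b$, and let $J$ be the agreement constraint that joins them. I write $Ac$ for $A\cup\{c\}$, and so on. Consider the languages (10).

(10) $L_0=\{\varnothing,\ ABc\},\qquad L_A=\{\varnothing,\ Ac,\ ABc\},\qquad L_B=\{\varnothing,\ Bc,\ ABc\}$.

To generate $L_A$, place in the top stratum the two implications, all agreement constraints except $J$, and $M_i$ for every $i$ off the cycle. This leaves the candidates $\varnothing,c,Ac,Bc,ABc$. Then continue with $F_a\gg M_c\gg F_b$, as in (9). Adding $J$ to the top stratum generates $L_0$ instead. The case of $L_B$ is symmetric to that of $L_A$.

**Fact 4** *Every ranking that generates $L_A$ has $M_c\gg F_i$ for all $i\in Bc$. The same holds with $A$ and $B$ exchanged.* ■

*Proof.* The form $c$ violates only $M_c$, which $Ac$ and $ABc$ also violate. So $c$ beats both of them for the input $c$. By Fact 3a its output is $\varnothing$, and hence $M_c\gg F_c$.

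Apply Fact 3b to $\varnothing$ and $Ac$. The highest constraint that distinguishes them cannot be $F_c$, so it is $F_h$ for some $h\in A$. In particular $F_h\gg J$. Next apply Fact 3b to $Ac$ and $ABc$. It shows that the highest faithfulness constraint $F_j$ with $j\in B$ outranks $J$ and every $M_i$ with $i\in B$.

Suppose that $F_j\gg M_c$. The form $Bc$ violates only $J$, $M_c$ and the $M_i$ with $i\in B$, and $F_j$ now outranks all of these. For the input $Bc$, the faithful candidate therefore beats $\varnothing$ and $Ac$, both of which lack $j$. It also beats $ABc$, since the only LPC is then $J$, and $F_h$ is a WPC. So the output of $Bc$ lies outside $L_A$, contradicting Fact 3a. Hence $M_c\gg F_j$, and the claim follows by the choice of $j$. □

Theorem 2 now follows. Take a model that is correct on $L_0$, and feed it $\varnothing$ and $ABc$ in alternation. For some $T$, it accepts $ABc$ by time $T$ with probability at least $1-2\varepsilon$. The WPCs for $(ABc,\varnothing)$ are just the $F_i$ with $i\in ABc$, so one of them is then strictly above $M_c$.

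Up to exchanging $A$ and $B$, this happens for some $i\in Bc$ with probability at least $1/2-\varepsilon$. Continue by cycling through $L_A$, which contains $L_0$. By Fact 1, $F_i$ stays strictly above $M_c$. By Fact 4, no refinement of any later vector generates $L_A$. □

I do not know whether convergence can also be dropped from Theorem 1b when $G$ is a forest.

## Correctness on random data

So far the data have come in an unfavorable order, and the failures shown have been small. The next theorem shows that, for models with a polynomial error bound, almost certain and very large failures occur on uniformly sampled data. Constraint Demotion and the calibrated rules of Magri (2012) have such bounds when the initial values are polynomially bounded.

**Theorem 3** *Fix an integer $p\ge1$. For infinitely many $N$, there is a typology with $N$ features, and with only doubly marked and implicational BMCs, that contains languages $L_1,\dots,L_k$ with the following properties.*

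*a. Each $L_j$ has at most $N^{p+4}$ words, and $k=\Theta(\log N)$.*

*b. Suppose that an OT online model makes at most $N^p$ errors on every sequence drawn from one of these languages. Then for some $j$, on independent uniform samples from $L_j$, its final vector accepts at least $2^{N-O(N/\log N)}$ forms with probability $1-O(1/\log N)$.*

*The implied constants depend only on $p$.* ■

The construction extends (8) in three ways. There are $k$ features to which the learner might commit. Almost all words fail to reveal which one is right. And a wrong commitment releases many features that the target language allows only in small groups.

Let $k\ge2$, $r=2^k$ and $m=(p+4)k$. The features are
$$c;\qquad a_1,\dots,a_k;\qquad h_1,\dots,h_k;\qquad g_1,\dots,g_m;\qquad s_1,\dots,s_r;$$
together with a set $E$ divided into $r$ blocks $E_1,\dots,E_r$ of $k$ features each. Thus
$$N=(k+1)2^k+2k+m+1,\qquad |E|=k2^k=N-O(N/\log N).$$
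The BMCs are listed in (11), where $e$ ranges over $E$ and the indices range over all their values.

(11)

a. $a_i\to c,\quad s_t\to c,\quad e\to c,\quad a_i\to h_i,\quad g_l\to h_i$;
b. $*s_ts_{t'}$ for $t\ne t'$, $\quad *s_tg_l$, $\quad *s_te$ for $e\notin E_t$;
c. $*a_ie$.

Let $H_j$ consist of the constraints (11a–b) together with $*a_je$ for all $e\in E$. Let $L_j$ be the language generated by the ranking (12).

(12) $H_j\ \gg\ \{F_{a_j},F_{s_1},\dots,F_{s_r}\}\ \gg\ M_c\ \gg\ \{F_{a_i}:i\neq j\}\ \gg\ \{M_{h_1},\dots,M_{h_k}\}\ \gg\ \text{other faithfulness}\ \gg\ \text{other markedness}$.

**Fact 5** *A form $x$ belongs to $L_j$ if and only if it satisfies $H_j$ and the following two conditions:*

*(i) if $c\in x$, then $x$ contains $a_j$ or some $s_t$;*

*(ii) if $h_i\in x$, then $a_i\in x$.* ■

*Proof.* A form that violates $H_j$ loses to $\varnothing$. So assume that $x$ satisfies $H_j$. If (i) fails, $x$ loses to $\varnothing$ on $M_c$. If (ii) fails for $i$, remove $h_i$ and all the $g_l$ from $x$. The result satisfies $H_j$ and beats $x$ on $M_{h_i}$.

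Conversely, let $x$ satisfy all the conditions, and let $y\ne x$. If $y$ violates $H_j$, it loses in the top stratum. So assume that it satisfies $H_j$.

- If $M_c$ is an LPC, then $y$ lacks $c$, and hence lacks $a_j$ and all the $s_t$. By (i), the second stratum contains a WPC.
- If $M_{h_i}$ is an LPC, then $y$ lacks $h_i$ and hence $a_i$. By (ii), the higher constraint $F_{a_i}$ is a WPC.
- Any other LPC is in the bottom stratum, below all faithfulness constraints.

So $x$ beats $y$. □

Every nonempty word of $L_j$ contains $c$. Indeed, a word without $c$ has no $a_i$, $s_t$ or $e$ by (11a). It then has no $h_i$ by (ii), and no $g_l$ by (11a). Fact 1 thus applies, and commitments to the $a_i$ are permanent.

Let $Q$ be the set of the $2^m$ forms that consist of $c$, all the $a_i$, all the $h_i$, and any subset of the $g_l$. By Fact 5, $Q\subseteq L_j$ for every $j$.

A word of $L_j$ that contains some $g_l$ lies in $Q$. It contains all the $h_i$, hence all the $a_i$ and $c$, and $H_j$ then excludes every $s_t$ and every $e$. A word with no $g_l$ is determined by its set of $a_i$ together with one further choice: either it has no $s_t$ and no $e$, or it has one $s_t$ and a subset of $E_t$. This gives (13).

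(13) $|L_j\setminus Q|\ \le\ 2^k(1+r2^k)\ \le\ 2^{3k+1}$.

Hence $|L_j|\le 2^{m+1}\le N^{p+4}$, which is Theorem 3a. The next fact measures the cost of a wrong commitment.

**Fact 6** *If $\theta$ accepts every word of $L_j$ and is committed to $a_i$ for some $i\neq j$, then $\theta$ accepts $\{c,a_i,h_i\}\cup D$ for every $D\subseteq E$.* ■

*Proof.* For $e\in E_t$, the form $\{c,s_t,a_i,h_i,e\}$ is a word of $L_j$. Compare it with the losers obtained by removing $e$, removing $a_i$, removing $h_i$, and removing both $a_i$ and $h_i$. The four ERCs give, in this order, the conditions (14) on $\theta$.

(14)

a. $F_e$ is strictly above $M_e$ and $*a_ie$;
b. $F_{a_i}$ is strictly above $M_{a_i}$ and $*a_ie$;
c. $F_{h_i}$ or $a_i\to h_i$ is strictly above $M_{h_i}$;
d. $F_{h_i}$ or $F_{a_i}$ is strictly above $M_{h_i}$.

Now take $\{c,a_i,h_i\}\cup D$ as the winner, with any loser $y$. The only possible LPCs are $M_c$, $M_{a_i}$, $M_{h_i}$, and the constraints $M_e$ and $*a_ie$ for $e\in D$.

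If $M_{a_i}$, $M_e$ or $*a_ie$ is an LPC, then $y$ lacks a feature that this constraint mentions, and (14a–b) supply a higher WPC. If $M_{h_i}$ is an LPC, a higher WPC is supplied by (14c) when $a_i\in y$, and by (14d) otherwise. Finally, $M_c$ is covered by (7). □

To prove Theorem 3b, first run the model on $N^p+1$ independent uniform samples from $Q$. At least one sample is accepted. By Fact 2, the vector that accepts the first such sample is committed to some $a_i$. Let $I$ be the least such index. The random variable $I$ takes values in $\{1,\dots,k\}$, so there is a $j$ with $\Pr(I=j)\le 1/k$.

Now train the model on uniform samples from this $L_j$. By (13), the probability that one of the first $N^p+1$ samples falls outside $Q$ is at most
$$(N^p+1)\,2^{3k+1-m}=O(k^p2^{-k}).$$
Given that none does, these samples are independent and uniform on $Q$. So with probability at least $1-1/k-O(k^p2^{-k})$, the model becomes committed to some $a_i$ with $i\ne j$. It remains so by Fact 1.

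With probability 1 the sequence is complete, and the final vector therefore accepts all of $L_j$. After a wrong commitment, Fact 6 shows that it accepts at least $2^{|E|}$ forms. □

These languages are easy to learn outside scheme (3). They are pairwise incomparable, because $\{c,a_j,h_j\}$ belongs only to $L_j$. A learner that tries the rankings (12) in turn thus identifies the target with at most $k-1$ errors.

All three lower bounds use the direction of the updates only through Fact 1. They therefore hold even for learners that may, on an error, lower any constraint the winner violates and raise any constraint it satisfies. To escape them, an error-driven learner must sometimes lower a constraint that the adult form obeys, or raise one that the adult form violates.

## Appendix: proof of Theorem 1a

Under (4), each component of the interaction graph has one or two features, and each constraint belongs to one component. Suppose that the ERC of $(x,y)$ is unsatisfied, and take an LPC that is at least as high as all WPCs. Change $y$ to agree with $x$ outside the component of that LPC. This keeps the LPC and adds no WPC, so the ERC stays unsatisfied.

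Two things follow. First, a form is accepted exactly when its restriction to each component is, so languages are products over the components. Second, each update (5) affects a single component and obeys (5) within it.

It thus suffices to prove two claims for one component with target language $L$. The number of updates is finite. And if the final vector accepts all of $L$, each of its refinements generates $L$. I use the name of a constraint for its current value.

For a single feature $a$, each update lowers $M_a-F_a$ by 2, so there are finitely many. If $L=\{\varnothing\}$, there are none and $a$ stays illicit. Otherwise $L$ contains both forms.

Now take two features $a,b$ and one BMC. Every update demotes at least one constraint by 1 and distributes a total promotion of 1. So the five values sum to at most $3K$. Faithfulness values are nonnegative. A markedness constraint is demoted only when it is at least as high as some faithfulness constraint, so it never falls below $-1$. Hence $F_a+F_b\le3K+3$. Each update adds at least $1/3$ to $F_a+F_b$, because at most two WPCs are markedness constraints. So there are finitely many updates.

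Call a markedness constraint *unviolated* if no word of $L$ violates it. It is never demoted, so its value stays at least $K$.

**Fact 7** *If some markedness constraint is unviolated, both faithfulness constraints stay strictly below $K$.* ■

*Proof.* Let $X,Y$ be the other two markedness constraints, and let $F$ be either faithfulness constraint. Only $X$ and $Y$ can be demoted, and $X+Y+F\le 2K$ at all times.

Suppose that an update lifts $F$ to $K$ or more. At the time $t$ just before it, $F\ge K-1$. So some LPC, say $X$, is also at least $K-1$. Let $s\le t$ be the time just after the last earlier promotion of $X$, or the initial time if there was none. Between $s$ and $t$ we have $X\ge K-1$, and hence $Y+F\le K+1$.

At time $s$ we have $X\le K+1/2$ and $F\le4$. This is clear if $s$ is the initial time. Otherwise, the update just before $s$ demoted $Y$ and raised $X$ by at most $1/2$. Before that update, therefore, $Y\ge X\ge K-3/2$. This forces $X\le K$ and $F\le3$ at that point, which gives the two bounds.

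It follows that $X$ is demoted at most once between $s$ and $t$. That update adds at most 1 to $F$. Any other update in this interval that promotes $F$ must demote $Y$. It thus starts with $F\le Y$, and so with $F\le (K+1)/2$. At time $t$, therefore,
$$F\le\max\{4,\ (K+3)/2\}+1=(K+5)/2<K-1,$$
since $K\ge8$. This is a contradiction. □

**Fact 8** *The language $L$ consists of all the forms that satisfy its unviolated constraints, with one exception up to exchanging $a$ and $b$: the BMC is $a\to b$ and $L=\{\varnothing,ab\}$.* ■

*Proof.* Suppose first that the BMC is an agreement or OCP constraint. Write $y_a,y_b\in\{0,1\}$ for the feature values of a candidate. Each constraint demands a value for one of $y_a$, $y_b$ and $y_a+y_b \bmod 2$. The output is determined by two constraints: the highest one, and the highest one that concerns a different quantity. So $L$ consists of the forms that satisfy whichever of these two are markedness constraints.

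Suppose next that the BMC is $*ab$, so that $\varnothing\in L$. If $ab$ is licit, then $F_a\gg M_a$ and $F_b\gg M_b$, and all forms are licit. Otherwise $L$ is defined by $*ab$ together with a subset of $\{M_a,M_b\}$.

Suppose finally that the BMC is $a\to b$, so that again $\varnothing\in L$. If $a$ is illicit, then $L$ is $\{\varnothing\}$, $\{\varnothing,b\}$, $\{\varnothing,b,ab\}$ or the exception, and the first three have the required form. If $a$ is licit, then $F_a\gg M_a$. Either $L=\{\varnothing,a\}$, which is defined by $M_b$, or some word contains $b$. In the latter case two words differ only in $b$, so $F_b\gg M_b$ by Fact 3b. Then all forms are licit. □

Take a refinement of a final vector that accepts all of $L$. By Fact 7, every unviolated constraint outranks both faithfulness constraints. A form that violates such a constraint is distinguished by it from every word of $L$, and so is illicit by Fact 3b. By Fact 8, the refinement generates $L$, except possibly in the exceptional case.

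In that case the form $a$ is already excluded, and it remains to exclude $b$ by showing that $M_b>F_b$ at the end. Only $ab$ causes errors. Its ERCs are given in (15).

(15)

| Loser | $F_a$ | $F_b$ | $M_a$ | $M_b$ | $a\to b$ |
|---|---|---|---|---|---|
| $a$ | | W | | L | W |
| $b$ | W | | L | | |
| $\varnothing$ | W | W | L | L | |

The first row is satisfied for good once $M_b$ has been demoted. So it is used at most once, and adds at most $1/2$ to $F_b$. If the third row is never used, we end with $M_b\ge K-1>F_b$.

By (5a), the third row is used only when the second is satisfied, that is, when $F_a>M_a$. Each use of it therefore starts with $M_b\ge F_a$ and demotes $M_b$. Until its first use we have $F_a+M_a=K$, so at that point $F_a>K/2$ and $F_a-F_b>(K-1)/2$. From then on only the third row is used, and it preserves $F_a-F_b$. After its last use,
$$M_b-F_b>(K-1)/2-3/2>0.$$
This completes the proof of Theorem 1a. □

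Some restriction on losers such as (5a) is needed. If the third row of (15) were always chosen, $F_a$ and $F_b$ would remain tied, and the final vector would accept $b$.
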